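# ON CLOSED FORMS FOR THE MEAN AND DISPERSION OF THE MOORE-PENROSE INVERSE OF A WISHART MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W$ be a real $p\times p$ Wishart matrix with $n<p-1$ degrees of freedom and positive definite scale matrix $\Sigma$. We determine when the known bounds for the mean of $W^+$ can be replaced by a closed formula. For unstructured $\Sigma$, a formula built from algebraic functions and solutions of linear differential equations must use an equation of order at least $2\lfloor n/2\rfloor+2\lfloor (p-n)/2\rfloor$, and this order suffices. Thus no elementary formula exists, and for $p\ge5$ Gauss hypergeometric and Bessel functions do not help. The least order is found for every pattern of eigenvalue multiplicities, with the distinct eigenvalues as free parameters, and all patterns with an elementary formula are listed. For $n<p-3$ the same classification holds for the variances of quadratic forms in $W^+$.

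**1. Introduction.** Let $X\sim N_{p,n}(0,\Sigma,I_n)$ be real, with $\Sigma$ positive definite, and put $W=XX'\sim W_p(\Sigma,n)$. A prime denotes the transpose, $|\cdot|$ applied to a matrix is the determinant, and $E[\cdot]$ and $D[\cdot]$ denote mean and dispersion. We assume throughout that $\nu=p-n\ge2$. The Moore-Penrose inverse

$$W^+=X(X'X)^{-2}X'$$

then has a finite mean. It takes the place of $W^{-1}$ in high-dimensional versions of the linear discriminant function and of the mean estimator in the Growth Curve model.

The moments of a non-singular inverse Wishart matrix, when finite, are rational in $\Sigma$. For $W^+$, Cook and Forzani [4] found the mean and dispersion when $\Sigma=I_p$. Imori and von Rosen [6] pointed out the lack of exact results for general $\Sigma$ and gave bounds instead, among them the following.

PROPOSITION 1.1. (Imori and von Rosen [6]) *Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $\Sigma$.*

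(i) *With $\beta_1=n/\{p(\nu-1)\}$, one has $\beta_1\lambda_{\max}^{-2}\Sigma\le E[W^+]\le\beta_1\lambda_{\min}^{-2}\Sigma$.*

(ii) *If $p>n+3$ and $\beta_2=n(n+2)/\{p(p+2)(\nu-1)(\nu-3)\}$, then for all $\alpha\in\mathbb R^p$,*
$$D[\alpha'W^+\alpha]\le(\beta_2\lambda_{\min}^{-4}-\beta_1^2\lambda_{\max}^{-4})(\alpha'\Sigma\alpha)^2 .$$

The strongest possible improvement of such bounds would be a closed formula. This article decides when there is one. As in [6], the dispersion is studied through the variances $D[\alpha'W^+\alpha]$.

Let $\Sigma$ have distinct eigenvalues $\sigma_1,\dots,\sigma_r$, regarded as free parameters, with fixed multiplicities $p_1,\dots,p_r$. Let $q$ be the number of odd multiplicities, and put

$$g=\lfloor q/2\rfloor\quad(n\text{ even}),\qquad g=\max\{0,\lfloor (q-1)/2\rfloor\}\quad(n\text{ odd}).\tag{1.1}$$

If $g\ge1$ and $r\ge3$, we show that linear differential equations of order $2g$ are needed, and suffice, to express $E[W^+]$ in the sense of Definition 2.1 below. In all other cases algebraic functions, logarithms and dilogarithms suffice. For $n\ge2$ an elementary formula exists only for certain parities with $r\le3$. The variances obey the same classification when $p>n+3$.

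For general $\Sigma$, Bodnar and Parolya [2] obtained high-dimensional limits of trace moments of $W^+$. The closest finite-sample work known to us is by Recher, Kieburg, Guhr and Zirnbauer [12], who wrote the eigenvalue density of a real correlated Wishart matrix as a twofold integral. The two auxiliary normal vectors in Lemma 2.5 come from their supersymmetric method. The function $\Phi$ in that lemma also occurs in the formula of Gusakova, Spodarev and Zaporozhets [5] for intrinsic volumes of ellipsoids. An integral representation leaves open whether a closed form exists, and we know of no earlier classification for $W^+$.

Our tools are classical. Monodromy as an obstruction to closed forms is treated in [8], and solvability by equations of bounded order in [10, 14]. The symplectic monodromy of hyperelliptic integrals is well known [1].

**2. Preparation.** Since $(\Gamma W\Gamma')^+=\Gamma W^+\Gamma'$ for orthogonal $\Gamma$, we take $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$, numbered so that $\lambda_j=\sigma_j$ for $j\le r$. Then $E[W^+]$ is diagonal. Put $K=\mathbb C(\sigma_1,\dots,\sigma_r)$.

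DEFINITION 2.1. Consider a finite tower $K=K_0\subset\dots\subset K_m$ of fields of meromorphic functions on a domain in $\mathbb C^r$ which meets the positive orthant.

(i) The tower has *order at most $d$*, $d\ge1$, if each step adjoins either an algebraic element or the components of a vector $u$ of length at most $d$ satisfying
$$\partial u/\partial\sigma_j=A_ju+b_j,\qquad j=1,\dots,r,$$
where the entries of $A_j$ and $b_j$ lie in the preceding field.

(ii) The tower is *elementary* if each step adjoins an algebraic element, or the exponential or logarithm of an element of the preceding field.

(iii) The *order* of a function, or of a family of functions, is the least $d$ for which it is contained in a tower of order at most $d$. It is *elementary* if it is contained in an elementary tower.

Order one allows elementary operations and any number of indefinite integrations. Order $d$ also allows previously constructed functions to be substituted into any solution of a linear differential equation of order at most $d$ with rational coefficients. Thus order two includes Bessel functions and Gauss and confluent hypergeometric functions with constant parameters.

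A tower involves finitely many relations, so it can be restricted to almost every line on which $\sigma_2,\dots,\sigma_r$ are fixed positive numbers and which meets its domain. Lower bounds may therefore be proved for functions of one variable $x$. The first lemma is a form of the criterion in [10, 14].

LEMMA 2.2. *Let $y(x)$ satisfy a linear differential equation over $\mathbb C(x)$. Suppose that a group of analytic continuations along loops preserves a subspace $V_0$ of the span of the branches of $y$. If the Zariski closure of its image in $GL(V_0)$ has Lie algebra isomorphic to $\mathfrak{sp}_{2g}$, $g\ge1$, then $y$ has order at least $2g$.*

*Proof.* We use the Galois correspondence for Picard-Vessiot extensions [11, Chapter 1]. Let $L$ be the Picard-Vessiot field of the equation. Its Galois group $G_0$ contains the continuations. By Levi's theorem, $\mathrm{Lie}\,G_0$ contains a copy $\mathfrak s$ of $\mathfrak{sp}_{2g}$ which acts non-trivially on some branch of $y$. After conjugation, $\mathfrak sy\ne0$.

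Suppose that $y$ lies in a tower of order $d<2g$. On a small disc, enlarge each step by adjoining all conjugates or all solutions. Then $K_i/K_{i-1}$ is a Picard-Vessiot extension whose group $H_i$ is finite or a subgroup of the affine group of $\mathbb C^d$. The group $G_i=\mathrm{Gal}(LK_i/K_i)$ is normal in $G_{i-1}$. The quotient $G_{i-1}/G_i$ is the Galois group of $LK_{i-1}\cap K_i$ over $K_{i-1}$, and hence a quotient of $H_i$.

If the simple algebra $\mathfrak s$ were contained in $\mathrm{Lie}\,G_{i-1}$ but not in $\mathrm{Lie}\,G_i$, it would embed in a quotient of $\mathrm{Lie}\,H_i$. By Levi's theorem it would embed in $\mathrm{Lie}\,H_i$, and so in $\mathfrak{gl}_d$. This is impossible, since every non-trivial representation of $\mathfrak{sp}_{2g}$ has dimension at least $2g$. Hence $\mathfrak s\subset\mathrm{Lie}\,G_m$. But $G_m$ fixes $y\in K_m$, a contradiction. □

Call a function *dilogarithmic* if it is a polynomial in algebraic functions and in logarithms and dilogarithms of algebraic functions.

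LEMMA 2.3. *Let $y(x)$ be dilogarithmic and elementary. If $S$ and $T$ are continuations along loops which avoid a certain finite set, then $T^mS^my=S^mT^my$ for some $m\ge1$.*

*Proof.* Write $\partial=d/dx$, and let $F\supset\mathbb C(x)$ be a differential field of meromorphic functions. Two classical facts are needed. By Ostrowski's theorem [9], functions with derivatives in $F$ are algebraically independent over $F$ unless a non-trivial constant linear combination of them lies in $F$. By Liouville's theorem [13], if $z$ is elementary and $\partial z\in F$, then $\partial z=\partial v+\sum_l\beta_l\,\partial v_l/v_l$ with $v,v_l\in F$ and $\beta_l\in\mathbb C$.

We have $y\in k[\ell,z_1,\dots,z_t]$. Here $k$ is a finite Galois extension of $\mathbb C(x)$, $\ell$ is a tuple of logarithms of elements of $k$ which are algebraically independent over $k$, and $\partial z_j\in k[\ell]$. After a constant linear change, $z_1,\dots,z_s$ are elementary and no non-trivial constant combination of the others is. By Ostrowski's theorem the others are algebraically independent over an elementary field containing $k(\ell,z_1,\dots,z_s,y)$. Thus $y\in k[\ell,z_1,\dots,z_s]$.

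Apply Liouville's theorem to $z_j$, $j\le s$, with $F=k(\ell)$. After factoring, the $v_l$ are elements of $k$ or distinct monic irreducible polynomials in $\ell$. Such a polynomial $Q$ does not divide $\partial Q$, which is non-zero and has a smaller leading monomial. So $\partial Q/Q$ has a simple pole along $Q$, whereas $\partial v$ has no simple pole and $\partial z_j$ has no pole. Consequently only $v_l\in k$ occur.

It follows that $y$ is a rational function of elements of $k$ and their logarithms. For $m=[k:\mathbb C(x)]$, the continuations $S^m$ and $T^m$ fix $k$ and add constants to these logarithms. Hence they commute on $y$. □

We now introduce the integrals which represent the moments. A dot denotes differentiation with respect to the argument $a$. Put

$$P(a)=|I_p+a\Sigma|=\sum_k e_ka^k,\qquad \omega(a)=\frac{a^{(n-1)/2}}{\sqrt{P(a)}},\qquad \chi_i(a)=\frac1{1+a\lambda_i},\qquad t_j=-\frac1{\sigma_j}.$$

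The finite branch points of $\omega$ are the $t_j$ with $p_j$ odd, together with $0$ if $n$ is even. Thus $g$ in (1.1) is the genus of the Riemann surface of $\omega$.

In the ring $K[a,a^{-1},\chi_1,\dots,\chi_r]$, let $\mathcal R$ consist of those $h$ for which $h\omega$ is integrable on $(0,\infty)$. Let $\mathcal Q$ consist of those $u$ for which $u\omega$ vanishes at $0$ and $\infty$. Define $\nabla u=\dot u+u\dot\omega/\omega$, so that

$$2\nabla1=\frac{n-1}a-\sum_{i=1}^p\lambda_i\chi_i,\qquad 2\nabla a=\sum_{i=1}^p\chi_i-(\nu-1).\tag{2.1}$$

For $h_1,h_2\in\mathcal R$ define the skew-symmetric bracket

$$[h_1,h_2]=\int_0^\infty\!\!\int_0^\infty\mathrm{sgn}(b-a)\,h_1(a)h_2(b)\,\omega(a)\omega(b)\,da\,db .$$

Finally, put

$$J_{jk}=[\chi_j,\chi_k],\qquad \mathcal L=K+\sum_{j\le r}K\log\sigma_j,\qquad \mathcal S=\mathcal L+\sum_{j<k\le r}KJ_{jk}.$$

LEMMA 2.4. *One has $\mathcal R=\nabla\mathcal Q\oplus K\chi_1\oplus\dots\oplus K\chi_r$, and*

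$$[\nabla u,h]=2\int_0^\infty uh\,\omega^2\,da\in\mathcal L,\qquad u\in\mathcal Q,\ h\in\mathcal R.\tag{2.2}$$

*Hence $\mathcal S$ contains every bracket and is closed under each $\partial/\partial\sigma_j$.*

*Proof.* Let $h\in\mathcal R$. If $h$ has degree $k\ge0$ at infinity, integrability gives $k+1<(\nu+1)/2$. Then $a^{k+1}\in\mathcal Q$, and subtracting a multiple of $\nabla a^{k+1}\sim\{k+1-(\nu+1)/2\}a^k$ lowers the degree. A pole at $0$ has order $k<(n+1)/2$ and is lowered by $\nabla a^{1-k}\sim\{(n+1)/2-k\}a^{-k}$. A pole of order $k\ge2$ at $t_j$ is lowered by $\nabla(a\chi_j^{k-1})$. What remains is a combination of the $\chi_j$.

If such a combination equals $\nabla u$ with $u\in\mathcal Q$, the same leading terms show that $u$ has no pole at any $t_j$, vanishes at $0$ and is bounded at infinity. So $u=0$, and the sum is direct.

Integration over $a$ in the bracket gives (2.2), whose integrand is rational with poles only at the $t_j$. The last assertion follows by differentiating under the integral sign. □

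Let $c_i$ be the elementary symmetric polynomial of degree $n-1$ in the $\lambda_l$, $l\ne i$. Put

$$\Phi=\sum_{i=1}^p\lambda_ic_i\chi_i,\qquad f=E[\mathrm{tr}\,W^+].$$

LEMMA 2.5. *If $k$ is a positive integer with $2k\le\nu$, then $E[(\alpha'W^+\alpha)^k]\in\mathcal S$ for all $\alpha\in\mathbb R^p$. Moreover,*

$$f=\int_0^\infty a\,\Phi\,\omega^2\,da-\frac14[1,\Phi].\tag{2.3}$$

*Proof.* Let $n\ge2$ and $G=X'X$. Given $X$, let $U=(u_1,u_2)$ have independent $N_n(0,G^{-1})$ columns. Its conditional density is $(2\pi)^{-n}|G|e^{-\mathrm{tr}(U'GU)/2}$. The image of $(2\pi)^{-n}dU$ under the unordered eigenvalues $(a,b)$ of $U'U$ is
$$\frac{|a-b|(ab)^{(n-3)/2}}{8(n-2)!}\,da\,db.$$
Let $F(X,U)$ be integrable and invariant under $(X,U)\mapsto(X\Gamma',\Gamma UO)$ for all orthogonal $\Gamma$ and $O$. The singular value decomposition of $U$ then gives

$$E[F]=\frac1{8(n-2)!}\iint\frac{|a-b|}{ab}\,E_{ab}\big[|G|F\big]\,\omega(a)\omega(b)\,da\,db.\tag{2.4}$$

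In $E_{ab}$, the columns of $U$ are $\sqrt a$ and $\sqrt b$ times the first two coordinate vectors. The entries of $X$ are independent centred normal variables. In row $i$ their variances are $\lambda_i\chi_i(a)$ in column one, $\lambda_i\chi_i(b)$ in column two, and $\lambda_i$ elsewhere.

Take $\zeta=u_1+\mathrm iu_2$ and $F=\mathrm{Re}\{(\zeta'\zeta)^k(\alpha'X\bar\zeta)^{2k}\}$, which has the required invariance. Since $E[\zeta\zeta'\mid X]=0$ and $E[\zeta\bar\zeta'\mid X]=2G^{-1}$, Wick's formula gives
$$E[F\mid X]=4^k(2k)!\,(\alpha'W^+\alpha)^k.$$
To check integrability, note that $|F|\le\|\alpha\|^{2k}(\mathrm{tr}\,G^{-1})^k\|X\zeta\|^{4k}$. Given $X$, the variable $\|X\zeta\|^2$ is chi-squared with $2n$ degrees of freedom. Also, $\lambda_{\min}\mathrm{tr}\,G^{-1}$ is at most a sum of $n$ inverse chi-squared variables with $\nu+1>2k$ degrees of freedom.

Now $E_{ab}[|G|F]$ is a polynomial in $a$, $b$, $\lambda_i\chi_i(a)$, $\lambda_i\chi_i(b)$ and $\lambda_i$. Hence the integrand of (2.4) has the form $\mathrm{sgn}(b-a)R(a,b)\omega(a)\omega(b)$ with $R=\sum_lh_l(a)\tilde h_l(b)$. Take such a sum with the fewest terms. For generic $\sigma$, each $h_l$ is a linear combination of sections $R(\cdot,b)$ at generic points $b$, so $h_l\in\mathcal R$ by Fubini's theorem. The same holds for $\tilde h_l$. Lemma 2.4 gives the first assertion.

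For (2.3) take $F=\mathrm{tr}\,U'U$, whose mean is $2f$. Let $c_{ij}$ be the elementary symmetric polynomial of degree $n-2$ in the $\lambda_l$, $l\ne i,j$. By the Cauchy-Binet formula,
$$E_{ab}\big[|G|\big]=(n-2)!\sum_{i\ne j}c_{ij}\lambda_i\lambda_j\chi_i(a)\chi_j(b).$$
Since $|a-b|(a+b)/(ab)=\mathrm{sgn}(b-a)(b/a-a/b)$, symmetry in $a$ and $b$ yields

$$8f=\sum_{i\ne j}c_{ij}\,[\lambda_i/a-\lambda_i^2\chi_i,\;1-\chi_j].$$

We use $a\Phi=\sum_jc_j(1-\chi_j)$ and the identities

$$\sum_{i:\,i\ne j}\lambda_ic_{ij}=(n-1)c_j,\qquad(\lambda_i-\lambda_j)c_{ij}=c_j-c_i,\qquad\lambda_i\sum_{j:\,j\ne i}c_{ij}=\sum_jc_j-(\nu+1)c_i,$$

of which the third follows from the first two. Together with skew-symmetry they give

$$\begin{aligned}
\sum_{i\ne j}c_{ij}[\lambda_i/a,1-\chi_j]&=[(n-1)/a,\,a\Phi],\\
-\sum_{i\ne j}c_{ij}\lambda_i^2[\chi_i,1]&=-\Big[\sum_i\lambda_i\chi_i,\sum_jc_j\Big]-(\nu+1)[1,\Phi],\\
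\sum_{i\ne j}c_{ij}\lambda_i^2[\chi_i,\chi_j]&=\Big[\sum_i\lambda_i\chi_i,\sum_jc_j\chi_j\Big]+\Big[\sum_i\chi_i,\Phi\Big].
\end{aligned}$$

By (2.1) their sum is $2[\nabla1,a\Phi]+2[\nabla a,\Phi]-2[1,\Phi]$. Now (2.2) gives (2.3).

For $n=1$, write the negative powers of $X'X$ as gamma integrals. Then $f=\frac12\int\omega\,da$, and each moment in question equals $\int h\omega\,da$ for some $h\in\mathcal R$. Here $\Phi\omega=-2\dot\omega$ and $\omega(0)=1$, so
$$[h,\Phi]=4\int h\omega^2\,da-2\int h\omega\,da,\qquad \int a\Phi\omega^2\,da=\int\omega^2\,da.$$
Both assertions follow. □

The last lemma will show that the bracket in (2.3) does not degenerate. For even $p_j$, let $R_j(h)$ be the residue at $t_j$ of $h\omega$, with $\omega$ continued through the upper half-plane.

LEMMA 2.6. *Let $r\ge2$ and let $p_1$ be even. For almost all positive $\sigma$:*

(i) $R_1(1)\int_0^\infty\Phi\omega\,da-R_1(\Phi)\int_0^\infty\omega\,da\ne0$;

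(ii) *if also $p_2$ is even, $n\ge2$, and either $r\ge3$ or $n$ is even, then*
$$\Theta=R_1(1)R_2(\Phi)-R_1(\Phi)R_2(1)\ne0 .$$

*Proof.* Apart from a non-zero algebraic factor, each expression is real analytic on the whole positive orthant. It suffices to show that neither vanishes identically.

Write $[z^k]$ for the coefficient of $z^k$. From $c_i=[z^{n-1}]P(z)/(1+z\lambda_i)$ we get

$$\Phi=[z^{n-1}]\frac{aP(z)\dot P(a)/P(a)-z\dot P(z)}{a-z}=\sum_{k<n}e_ka^{k-n}\Big(\frac{a\dot P}{P}-k\Big)=\Psi-2\nabla u,$$

where $u=\sum_{k<n}e_ka^{k-n+1}$ and $\Psi=\dot u=-[z^{n-2}]P(z)/(a-z)^2$. Derivatives have no residues, so $R_j(\Phi)=R_j(\Psi)$. At $\Sigma=I_p$,

$$\Psi(-1)=-\binom{p-2}{n-2},\qquad\dot\Psi(-1)=-2\binom{p-3}{n-2},\tag{2.5}$$

where both are zero if $n=1$. We also use the following consequence of Leibniz's rule. If $m\ge1$ is an integer, $\beta>0$, and $H$ is holomorphic and bounded near $t$ uniformly in $\varepsilon$, then

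$$\operatorname*{res}_{a=t}\frac{H(a)}{(a-t)^m(a-t+\varepsilon)^\beta}=\binom{-\beta}{m-1}\varepsilon^{1-m-\beta}\{H(t)+O(\varepsilon)\}.\tag{2.6}$$

The binomial coefficient here is non-zero.

For (i), put $\sigma_1=1$ and let $\sigma_2=\dots=\sigma_r\to1$. By (2.5) and (2.6), $R_1(\Psi)/R_1(1)$ has a non-positive limit. The ratio $\int\Phi\omega\,da/\int\omega\,da$ has a positive limit.

For (ii), replace $R_2$ by $R_1+R_2$, which leaves $\Theta$ unchanged, and let $\sigma_2\to\sigma_1=1$. Then $R_1+R_2$ tends to the residue $R$ at the merged pole, whose order is $(p_1+p_2)/2\ge2$. By (2.6),
$$\Theta/R_1(1)\longrightarrow Z=R(\Psi-\Psi(-1)).$$
If $r\ge3$, let $\sigma_3=\dots=\sigma_r\to1$ and apply (2.6) with $m=(p_1+p_2)/2-1$. Since $\dot\Psi(-1)\ne0$ in the limit, $Z$ is not identically zero. If $r=2$, the merged matrix is $I_p$, and $\Phi=\binom{p-1}{n-1}(2\nabla a+\nu-1)$. Thus

$$Z=\Big\{(\nu-1)\binom{p-1}{n-1}+\binom{p-2}{n-2}\Big\}R(1),\qquad|R(1)|=\Big|\binom{(n-1)/2}{p/2-1}\Big|,$$

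and $Z\ne0$ for even $n$. □

**3. Main results.** We first construct formulas and then show that they cannot be simplified. Below, *the dispersion* means the family $D[\alpha'W^+\alpha]$, $\alpha\in\mathbb R^p$.

**3.1. Formulas for the moments.** By Lemma 2.5 it is enough to evaluate the integrals $J_{jk}$.

THEOREM 3.1. *Let $p>n+1$, and consider the family of moments $E[(\alpha'W^+\alpha)^k]$ with $\alpha\in\mathbb R^p$ and integers $1\le k\le(p-n)/2$.*

(i) *If $g\ge1$, it has order at most $2g$.*

(ii) *If $g=0$, its members are dilogarithmic.*

(iii) *It is elementary in each of the following cases:*

- (a) $r=1$;
- (b) $r=2$, *and at least one of $n,p_1,p_2$ is odd;*
- (c) $r=3$, $q=2$, *and $n$ is odd;*
- (d) $n=1$ *and* $q\le2$.

*Proof.* (i) The commuting operators $h\mapsto\omega^{-1}\partial(h\omega)/\partial\sigma_j$ act on $\mathcal H=\mathcal R/\nabla\mathcal Q$. Let $A_j$ be their matrices in the basis $\chi_1,\dots,\chi_r$. By (2.2), the matrix $J=(J_{kl})$ satisfies
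$$\partial J/\partial\sigma_j=A_jJ+JA_j'+B_j,$$
where $B_j$ has entries in $\mathcal L$. Let $Y$ be a fundamental matrix of $\partial Y/\partial\sigma_j=A_jY$. The derivatives of $Y^{-1}J(Y')^{-1}$ are $Y^{-1}B_j(Y')^{-1}$, so it suffices to bound the order of $Y$.

Let $\mathcal H_1$ consist of the classes of those $h$ for which $h\omega\,da$ has no residues. Let $\mathcal H_0\subset\mathcal H_1$ consist of the classes of those $\nabla u\in\mathcal R$ with $u$ rational. Both subspaces are stable under the operators.

The residue maps $R_j$ have common kernel $\mathcal H_1$. On $\mathcal H_0$, the limits of $u\omega$ at $0$ and $\infty$ have common kernel zero. Each of these maps commutes with differentiation and has an image of dimension at most one over $K$. Finally, $\mathcal H_1/\mathcal H_0$ embeds in the space of differentials of the second kind modulo exact ones on a curve of genus $g$. That space has dimension $2g$.

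In a suitable basis the $A_j$ are therefore block triangular, with diagonal blocks of size at most $2g$. Solving block by block proves (i).

(ii) Either $\omega$ is rational, and we put $z=a$, or it is a rational multiple of $\sqrt{L_1L_2}$ for two distinct members $L_1,L_2$ of $\{1,a,1+a\sigma_1,\dots,1+a\sigma_r\}$. In the latter case put $z=\sqrt{L_1/L_2}$. Each $h\omega\,da$ becomes a rational differential in $z$, and its poles and the limits of integration are algebraic in $\sigma$. By partial fractions, one integration produces logarithms and the second produces dilogarithms.

(iii) In case (a), $\mathcal S=\mathcal L$. In case (d), $g=0$ and the moments are single integrals, as seen in the proof of Lemma 2.5.

Consider (b) and (c) with $g=0$. Either at most one multiplicity is even, or $\omega$ is rational with two poles and $R_1+R_2=0$ on $\mathcal R$. In both situations $\mathcal H$ has a basis in which all elements but one are free of residues. For these elements $h\omega\,da$ has a primitive which is rational in $z$. Every bracket of basis elements is then a single integral of a rational differential, and hence elementary.

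There remains the case $r=2$ with $p_1,p_2$ odd and $n$ even, where $g=1$. Write $X=\Sigma^{1/2}L'V^{1/2}$, where $V\sim W_n(I_n,p)$ is independent of the uniformly distributed $L$ with $LL'=I_n$. Then
$$f=(\nu-1)^{-1}E[\mathrm{tr}(L\Sigma L')^{-1}].$$
The eigenvalues of $L\Sigma L'$ are $\sigma_2+(\sigma_1-\sigma_2)\theta_i$. Apart from fixed numbers of zeros and ones, the $\theta_i$ are $\min(n,\nu,p_1,p_2)$ squared cosines of principal angles. Their density (see [7], passing to orthogonal complements if necessary) is proportional to

$$\prod_i\theta_i^{(|n-p_1|-1)/2}(1-\theta_i)^{(|n-p_2|-1)/2}\prod_{i<j}|\theta_i-\theta_j|.\tag{3.1}$$

In the present case (3.1) is a polynomial on each ordered simplex. The marginal densities are thus polynomials, and $f\in\mathcal L$. On the other hand, (2.1)–(2.3) give

$$-4(\nu-1)f\equiv p_1p_2(\sigma_2c_2-\sigma_1c_1)J_{12}\pmod{\mathcal L}.$$

The factor $\sigma_2c_2-\sigma_1c_1$ is $\sigma_2-\sigma_1$ times the elementary symmetric polynomial of degree $n-1$ in $\lambda_3,\dots,\lambda_p$, so it is non-zero. Hence $J_{12}\in\mathcal L$ and $\mathcal S=\mathcal L$. □

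As an illustration of (ii), let $n=p_1=p_2=2$. With $\theta=\cos^2(\phi/2)$, (3.1) gives the marginal density $\{2\sin\phi+(\pi-2\phi)\cos\phi\}/8$ on $(0,\pi)$. A Fourier expansion yields

$$f=\frac1{\sigma_1-\sigma_2}\Big\{\log\frac{\sigma_1}{\sigma_2}+\frac{\sigma_1+\sigma_2}{\sqrt{\sigma_1\sigma_2}}\big(\mathrm{Li}_2(z)-\mathrm{Li}_2(-z)\big)\Big\},\qquad z=\frac{\sqrt{\sigma_1}-\sqrt{\sigma_2}}{\sqrt{\sigma_1}+\sqrt{\sigma_2}}.$$

**3.2. The lower bound for the order.** Fix generic positive $\sigma_2,\dots,\sigma_r$ and let $x=t_1$ vary in the complex plane. The elements of $\mathcal S$ are meromorphic on $\mathbb C\setminus[0,\infty)$. We study $f$ and, when $p>n+3$, the function

$$f^*=D[\mathbf 1'W^+\mathbf 1]=E[(\mathbf 1'W^+\mathbf 1)^2]-f^2,\qquad\mathbf 1=(1,\dots,1)'.\tag{3.2}$$

Both satisfy linear differential equations over $\mathbb C(x)$, because $\mathcal S$ is finite-dimensional and closed under differentiation.

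Take the base point in the upper half-plane $\mathbb H$. For $t\in\{0,t_2,\dots,t_r\}$, let $T_t$ be continuation along a loop which approaches $t$ within $\mathbb H$, circles it once counterclockwise and returns. Put $S=T_0$ and $T=T_{t_2}$. Then $T$ fixes every element of $\mathcal S$, and $S$ changes elements of $\mathcal L$ only by rational functions of $x$.

Write $\omega=|\Sigma|^{-1/2}w$, where $w=a^{(n-1)/2}\prod_j(a-t_j)^{-p_j/2}$. To $h_1,h_2\in\mathcal R$ attach the vector-valued differential
$$\xi=(h_1/|\Sigma|,\;h_2)\,w\,da.$$
For a path $\gamma$ put $v_\gamma=\int_\gamma\xi$ and $\mathcal I(\gamma)=\int_\gamma\det(F,dF)$, where $F$ is the primitive of $\xi$ vanishing at the initial point. If $\delta$ is the positive axis, then $[h_1,h_2]=\mathcal I(\delta)$.

When $x$ circles $0$ it pushes $\delta$ ahead of it. The new path is $\kappa$ followed by $\delta$, where $\kappa$ starts at $0$, goes clockwise around $x$ within $\mathbb H$, and returns to $0$ on the original branch of $w$. Splitting the double integral, as in Chen's composition rule [3], gives

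$$Sv_\delta=v_\delta+v_\kappa,\qquad(S-1)[h_1,h_2]=\mathcal I(\kappa)+\det(v_\kappa,v_\delta).\tag{3.3}$$

THEOREM 3.2. *Let $p>n+1$, $g\ge1$ and $r\ge3$. Then $E[W^+]$ has order exactly $2g$, and so does its trace. If $p>n+3$, the dispersion also has order exactly $2g$.*

*Proof.* By Theorem 3.1 it suffices to bound the orders of $f$ and $f^*$ from below. Since $g\ge1$, we may assume that $p_1$ and $p_2$ are odd. Besides $x$, the function $w$ has at least $2g$ finite branch points. Choose a set $B$ of $2g$ of them with $t_2\in B$.

Continue $w$ from the positive axis to $\mathbb H$ cut along the vertical ray above $x$. For $s\in B\cup\{0\}$ put $v_s=\int_x^s\xi$, taken along the segment. At a branch point the finite part is meant. That is, the expansion in half-odd powers is integrated term by term, and the resulting series is given the value zero at that point.

The Picard-Lefschetz formula takes the form

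$$T_tv_s=v_s+2\,\mathrm{sgn}(s-t)\,v_t,\qquad t\in B,\quad s\in B\cup\{0\}.\tag{3.4}$$

Indeed, $\pm2v_t$ is the integral over a closed curve around $x$ and $t$, which $T_t$ does not affect. For $s\ne t$ the path acquires a detour to $t$ and back on the other sheet, which contributes $\pm2v_t$. The sign is topological. It can be read from $\xi=\{(a-x)(a-t)\}^{-1/2}da$, for which $v_t=-\pi\mathrm i$ and $v_s+\mathrm{sgn}(s-t)\log(x-t)$ is holomorphic at $x=t$.

We next evaluate (3.3). Let $F$ be the primitive of $\xi$ which contains only half-odd powers of $a-x$. Along $\kappa$ it runs from $-v_0$ to $v_0$. Hence $v_\kappa=2v_0$ and

$$\mathcal I(\kappa)=\int_\kappa\det(F+v_0,dF)=\int_\kappa\det(F,dF)=-2\pi\mathrm i\operatorname*{res}_{a=x}\det(F,dF).$$

The last differential is single-valued around $x$, and its residue is rational in $x$ because $w^2$ is rational. Since $Tv_\delta=v_\delta$, (3.3) and (3.4) give
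$$(T-1)S[h_1,h_2]=4\det(v_{t_2},v_\delta),$$
which is fixed by $T$. Thus $(T-1)^2S$ annihilates $\mathcal S$. From now on take $(h_1,h_2)=(1,\Phi)$ and put $\Delta=\det(v_{t_2},v_\delta)$. By (2.3) and (3.2),

$$(T-1)Sf=-\Delta,\qquad(T-1)^2Sf^*=-2\Delta^2.\tag{3.5}$$

As $x\to t_2$, the vector $v_{t_2}$ tends to $\pm\pi\mathrm i$ times the residue of $\xi$ at the merged point. Hence $\Delta$ tends to $\pm\pi\mathrm i$ times the expression in Lemma 2.6 (i) for the multiplicities $(p_1+p_2,p_3,\dots,p_r)$. There are $r-1\ge2$ of these, so $\Delta\not\equiv0$.

It remains to identify the group generated by the $T_t$, $t\in B$. Let $\widetilde V$ be the complex vector space with a basis of symbols $\delta$ and $\gamma_s$, $s\in B\cup\{0\}$. Let $T_t$ act on the $\gamma_s$ as in (3.4). Let it fix $\delta$, except that $T_0\delta=\delta+2\gamma_0$ if $0\in B$. Then $T_t-1=\varphi_t(\cdot)\gamma_t$ for a linear form $\varphi_t$.

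On $V=\mathrm{span}\{\gamma_t:t\in B\}$, the skew form $\langle\gamma_s,\gamma_t\rangle=\mathrm{sgn}(s-t)$ has determinant one, and $\varphi_t=2\langle\cdot,\gamma_t\rangle$. Therefore $\widetilde V$ is the direct sum of $V$ and $\bigcap_t\ker\varphi_t$. The group acts symplectically on the first summand and trivially on the second.

Identify $\mathfrak{sp}(V)$ with the symmetric square of $V$. The Lie algebra of the Zariski closure of the group contains $\log T_t$, a non-zero multiple of $\gamma_t^2$. For $s\ne t$ the commutator of $\gamma_s^2$ and $\gamma_t^2$ is a non-zero multiple of $\gamma_s\gamma_t$. These elements span the symmetric square, so the closure is $Sp(V)$.

The map $\gamma\wedge\tilde\gamma\mapsto\det(v_\gamma,v_{\tilde\gamma})$, with $v_{\gamma_s}=v_s$, commutes with the $T_t$. Its image, and the span of products of pairs of functions in its image, are thus $Sp(V)$-modules. Now $\Delta=\frac12(T-1)\det(v_0,v_\delta)$ is non-zero and lies in the range of $T-1$. By complete reducibility it is not fixed by $Sp(V)$. Neither is $\Delta^2$, since otherwise the connected group $Sp(V)$ would map $\Delta$ into $\{\Delta,-\Delta\}$.

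The orbits of $\Delta$ and $\Delta^2$ therefore span non-trivial $Sp(V)$-modules. By (3.5), these lie in the spans of the branches of $f$ and $f^*$, respectively. Lemma 2.2 completes the proof. □

Note that the condition $r\ge3$ cannot be dropped. The only excluded case with $g\ge1$ is the last one treated in Theorem 3.1, where the moments are elementary although $\omega$ defines an elliptic curve.

**3.3. The elementary cases.** A similar continuation shows that the list in Theorem 3.1 (iii) is complete.

THEOREM 3.3. *Let $p>n+1$. Then $E[W^+]$ is elementary if and only if one of* (a)–(d) *in Theorem 3.1 holds. If $p>n+3$, the same is true of the dispersion.*

*Proof.* Suppose that none of (a)–(d) holds. If $g\ge1$, then $r\ge3$, and Theorem 3.2 applies, since elementary functions have order one. So let $g=0$. Then $n\ge2$, two multiplicities, say $p_1$ and $p_2$, are even, and either $r\ge3$ or $n$ is even. By Lemma 2.6 (ii), $\Theta\not\equiv0$.

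Both components of $\xi=(\xi_1,\xi_2)$ are now single-valued around $x$, and their residues there are rational multiples of one algebraic function. A transformation in $SL_2(\mathbb C(x))$ does not change $\mathcal I$, so we may assume that $\xi_2$ has no residue at $x$.

Let $\varrho$ be the residue of $\xi_1$ at $x$. Let $\eta$ be the constant term of the Laurent expansion at $x$ of $F_2(a)=\int_0^a\xi_2$, and put $\mu=\int_\delta\xi_2$. Then $v_\kappa=(-2\pi\mathrm i\varrho,0)$. Since $F_2$ vanishes at both ends of $\kappa$, integration by parts gives $\mathcal I(\kappa)=-2\int_\kappa F_2\xi_1$, which is $4\pi\mathrm i\varrho\eta$ plus a rational function. By (3.3),

$$(S-1)[h_1,h_2]\equiv2\pi\mathrm i\,\varrho\,(2\eta-\mu)\pmod{\mathbb C(x)}.$$

The continuation $S$ fixes $\mu$. It multiplies both $\varrho$ and $\eta$ by $(-1)^{n-1}$, as is seen by rescaling $a$ by $x$. The continuation $T$ fixes $\varrho$ and $\mu$, and adds $2\pi\mathrm i\operatorname{res}_{t_2}\xi_2$ to $\eta$. Hence, for every $m\ge1$,

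$$(T-1)S^m[h_1,h_2]=-8\pi^2m\det(\operatorname{res}_x\xi,\operatorname{res}_{t_2}\xi),$$

and the right side is fixed by $T$. For $(h_1,h_2)=(1,\Phi)$ the determinant is $\Theta$. By (2.3) and (3.2),

$$(T^m-1)S^mf=2\pi^2m^2\Theta\ne0,\qquad(T^m-1)^2S^mf^*=-2(2\pi^2m^2\Theta)^2\ne0.$$

Since $T$ fixes $f$ and $f^*$, the continuations $S^m$ and $T^m$ commute on neither function. Both functions are dilogarithmic by Theorem 3.1 (ii). By Lemma 2.3, neither is elementary. □

Counting odd multiplicities gives the answer for several standard covariance structures.

COROLLARY 3.4. *Let $n\ge1$ and $p>n+1$. The following statements hold for $E[W^+]$ and, if $p>n+3$, for the dispersion.*

(i) *For unstructured $\Sigma$ the order is $2\lfloor n/2\rfloor+2\lfloor(p-n)/2\rfloor$. It is at least $\max(2,p-2)$, and at least four when $p\ge5$.*

(ii) *For the intraclass structure, with multiplicities $(1,p-1)$, there is an elementary formula.*

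(iii) *For two spikes, with multiplicities $(1,1,p-2)$, there is an elementary formula if $n$ is odd and $p$ is even. Otherwise the order is two.*

(iv) *For the symmetric circulant structure, with multiplicities $(1,2,\dots,2)$ or $(1,1,2,\dots,2)$, there is a dilogarithmic formula unless $n$ and $p$ are both even. In that case the order is two.*

The lower bounds also apply to the full matrix $D[W^+]$, because the variances are linear combinations of its entries. The upper bounds have been proved only for quadratic forms. All the results concern formulas valid on an open set of values of $(\sigma_1,\dots,\sigma_r)$ and built from the operations in Definition 2.1. They do not exclude simplifications at special parameter values, and (2.3) remains available for numerical evaluation.

For unstructured $\Sigma$, the bounds of Proposition 1.1 therefore cannot be replaced by elementary equalities. For $p\ge5$ this remains so even if every special function defined by a second order linear differential equation with rational coefficients is allowed.
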